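# Matrix denoising: i.i.d. priors with a hard phase of almost quadratic degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wishart matrix, built from an $n\times r$ factor with i.i.d. entries, is observed through additive Gaussian noise. Semerjian asked how fast the degree of a polynomial estimator must grow before it can exploit the law of the entries and beat the spectral denoiser of Bun, Allez, Bouchaud and Potters. We show that the answer can be $n^{2-o(1)}$. We assume that $n/r\to\alpha\in(0,1/2)$, and that each entry is a strictly sub-Gaussian variable with Gaussian fourth moment, mixed with a fixed but arbitrarily small Gaussian component. At every positive noise level, polynomials of degree $n^2/(\log n)^{a}$, for a suitable constant $a$, then bring no asymptotic gain. If the variable takes finitely many values and the Gaussian component is small enough, degree $O(n^2)$ gains any prescribed factor at most noise levels of a suitable window. The lower bound rests on a dimension-free theorem: a signed density of controlled norm that is positive on low-degree squares becomes positive, up to an exponentially small error, once a little noise is added.

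## I. Introduction

In extensive-rank matrix denoising one estimates an $n\times n$ signal $S$, essentially the product $XX^T$, from $Y=S+Z$. The factor $X$ has i.i.d. entries and a number $r$ of columns proportional to $n$, and $Z$ is Gaussian noise. The denoiser of Bun, Allez, Bouchaud and Potters (BABP) [2] keeps the eigenvectors of $Y$ and shrinks its eigenvalues. It is asymptotically Bayes-optimal for Gaussian $X$ [3,4], and it ignores the law of the entries.

Semerjian [1] recovered this denoiser as a limit of optimal polynomial estimators. He conjectured that the optimum at each fixed degree does not depend on the law of the entries. He also noted that the exponential-time procedure of Camilli and Mézard [5] seems to beat BABP, and that both facts could hold if there is a hard phase. His paper ends by asking which scale $D(n)$ of the degree separates the universal regime from the non-universal one.

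Barbier, Camilli, Ko and Okajima [6] have since proved that BABP is not always Bayes-optimal for discrete priors, and gave numerical evidence for a hard phase. For *rank-one* signals the question of the degree is now settled. Message passing is optimal at constant degree [9], at degree $o(n^{1/60})$ [10] and, under a stability condition, at degree $o(n)$ [11]. For bounded priors and generic signal strengths, degree $O(n)$ reaches the Bayes error [11]. One might expect the scale $n$ at extensive rank too, since the procedure of [5] retrieves the columns of $X$ one at a time.

We prove that for an explicit class of priors, and $r>2n$, the scale is $n^{2-o(1)}$. In the usual reading of degree as the logarithm of running time, beating BABP is then almost as expensive as searching over the whole matrix $X$. We know of no earlier lower bound for this problem at a superlinear degree.

The difficulty is that a polynomial of degree $D\gg n$ is sensitive to events of probability $e^{-cn}$, such as an outlying eigenvalue or two equal rows. We therefore do not use the cumulant expansions and dual certificates of [7,8,10,11]. We construct instead a second prior that polynomials cannot tell from the true one, and for which BABP is Bayes-optimal. It makes precise the metastable state of the statistical mechanics picture. The starting point is a signed density matching the low-degree moments, as in pseudo-calibration [12], and the main step is to make this density positive. Its dual form is an approximation of nonnegative functions by sums of squares. That is a theme of Lee, Raghavendra and Steurer [13], but we need an exponentially small error.

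Section II states the assumptions and results. Section III proves the positivity theorem in a generic setting. Section IV bounds the low-degree moments of the Wishart signal, and Section V combines the two for matrix denoising. Section VI discusses limitations. Two appendices contain the spectral multiplier estimates and the case of Gaussian factors.

## II. Main results

### A. Assumptions

The model is
$$Y=S+Z,\qquad S=S(X)=\frac{XX^T-r\mathbb 1_n}{\sqrt{nr}}.$$
Here $Z$ is an independent GOE matrix, with off-diagonal variance $\Delta/n$ and $\Delta>0$. We assume the following throughout.

- **(H1)** $n/r\to\alpha\in(0,1/2)$.
- **(H2)** $X=\sqrt{1-\sigma^2}\,\Xi+\sigma G$ for a fixed $\sigma\in(0,1)$. The entries of $\Xi$ are i.i.d. copies of a variable $\xi$, and $G$ is an independent standard Gaussian matrix.
- **(H3)** $\mathbb E\xi^2=1$, $\mathbb E\xi^4=3$, and $\mathbb Ee^{y\xi}\le e^{y^2/2}$ for all real $y$.

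An example is the Rademacher–Bernoulli variable equal to $0$ with probability $2/3$ and to $\pm\sqrt3$ with probability $1/6$ each. Indeed its moments satisfy $\mathbb E\xi^{2j}=3^{j-1}\le(2j-1)!!$.

With $\mathrm{tr}=\frac1n\mathrm{Tr}$, let $\mathrm{MMSE}^{(n,D)}$ be the minimum of $\mathbb E\,\mathrm{tr}(S-\hat S(Y))^2$ over estimators whose entries are polynomials of degree at most $D$ in the entries of $Y$.

We write $|\cdot|$ for Euclidean and Frobenius norms, $\gamma$ for the standard Gaussian measure, and $\|\cdot\|_p$ for the norm of $L^p(\gamma)$. The orthonormal Hermite polynomials are $H_\beta$, and $\mathcal LH_\beta=|\beta|H_\beta$, where $|\beta|$ is the total degree. The Ornstein–Uhlenbeck semigroup is
$$P_tf(x)=e^{-t\mathcal L}f(x)=\int f\big(e^{-t}x+\sqrt{1-e^{-2t}}\,z\big)\,\gamma(dz).$$
By hypercontractivity, $\|f\|_p\le p^{j/2}\|f\|_2$ for a polynomial of degree $j$ and $p\ge2$ [17]. The constants $c,C$ may depend on the fixed parameters but never on the dimension.

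### B. The BABP denoiser

Let $\rho_Y$ be the limiting spectral density of $Y$, $g_Y$ its Cauchy transform, and $h_Y$ the real part of $g_Y$ on the real axis. The limiting error of the BABP denoiser is [1,3,4]
$$\mathrm{MSE}_{\rm BABP}=\Delta-4\Delta^2\int h_Y^2\rho_Y=\Delta-\frac{4\pi^2}{3}\Delta^2\int\rho_Y^3.\tag{1}$$
The function $g_Y$ is bounded and continuous up to the real axis, and $\rho_Y^3$ is Lipschitz, locally uniformly in $\Delta$ [15]. Hence (1) is continuous in $\Delta$. Free convolution does not increase the $L^3$ norm of a density [16], and the limiting density of $S$ is bounded for $\alpha<1$. Hence $\mathrm{MSE}_{\rm BABP}\sim\Delta$ as $\Delta\to0$.

### C. The scale of the degree

**Theorem 1.** *Under (H1)–(H3) there is $a=a(\sigma)$ such that, for every $\Delta>0$ and every $D(n)\le n^2/(\log n)^a$,*
$$\liminf_{n\to\infty}\mathrm{MMSE}^{(n,D(n))}\ge\mathrm{MSE}_{\rm BABP}.$$
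*If also $D(n)\to\infty$, the limit exists and equals $\mathrm{MSE}_{\rm BABP}$.*

**Theorem 2.** *Assume (H1)–(H3), and that $\xi$ takes finitely many values. For each $\varepsilon\in(0,1)$ there are $0<\Delta_-<\Delta_+$, $\sigma_0>0$ and $C$ such that, for $\sigma\le\sigma_0$ and all large $n$,*
$$\mathrm{MMSE}^{(n,Cn^2)}\le\varepsilon\,\mathrm{MSE}_{\rm BABP}$$
*on a subset of $[\Delta_-,\Delta_+]$ carrying at least a fraction $1-\varepsilon$ of the measure $d\Delta/\Delta$. This subset may depend on $n$.*

By Fatou's lemma, each $\Delta$ in a fixed set of positive measure satisfies the last inequality for infinitely many $n$. Along those $n$, the degree needed to improve on BABP by a constant factor lies between $n^2/(\log n)^a$ and $Cn^2$.

### D. The metastable prior

Theorem 1 follows from a statement that does not involve the noise.

**Theorem 3.** *Under (H1)–(H3) there are $a=a(\sigma)$, $q>1$ and a random $n\times r$ matrix $X'$ with two properties. Its density with respect to $\gamma$ has $L^q$ norm $e^{o(n^2)}$. Moreover*
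$$\mathbb Ef(S(X))^2=(1+o(1))\,\mathbb Ef(S(X'))^2,$$
*uniformly over real polynomials $f$ of degree at most $n^2/(\log n)^a$.*

The existence of $X'$ as a true random matrix comes from the following general result.

**Theorem 4.** *For $q>1$ and $T>0$ there are $a_0(q)$ and $\Lambda_0(q,T)$ such that the following holds in every dimension. Let $\Lambda\ge\Lambda_0$ and $k\ge\Lambda(\log\Lambda)^{a_0}$. Suppose that $\|\ell\|_q\le1$ and that $\int\ell f^2d\gamma\ge0$ for all real polynomials $f$ of degree at most $k$. Then*
$$\int(P_T\ell)_-\,d\gamma\le e^{-\Lambda}.$$

## III. From positivity on squares to positivity

Under the heat flow, the positive and negative parts of $\ell$ cancel where they meet. If some negative mass survives, there is a time at which this cancellation is slow. At that time the negative part can be isolated by a slowly varying test function, and then by a square.

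### A. Two lemmas

Write $\mathrm{Lip}$ for the Lipschitz constant.

**Lemma 1.** *If $\mathrm{Lip}\log v\le\kappa$ and $|\log\varphi|\le b$, then $\mathrm{Lip}\log P_t(v\varphi)\le\kappa+\sqrt{2b/t}$.*

*Proof.* Put $s=\sqrt{1-e^{-2t}}$. The derivative of $\log P_t(v\varphi)$ at $x$ along a unit vector $e$ is $e^{-t}s^{-1}\mathbb E_\nu z_e$. Here $\nu$ is the law of a standard Gaussian $z$ tilted by $(v\varphi)(e^{-t}x+sz)$.

Let $\nu_0$ be the law tilted by $v$ alone. Under $\nu_0$, the density of $z_e$ relative to $N(\kappa s,1)$ is nonincreasing. So for $\theta>0$,
$$e^{\theta\mathbb E_\nu z_e}\le e^{2b}\,\mathbb E_{\nu_0}e^{\theta z_e}\le e^{2b+\theta\kappa s+\theta^2/2}.$$
Thus $\mathbb E_\nu z_e\le\kappa s+2\sqrt b$. We conclude with $e^{-t}/s\le(2t)^{-1/2}$. ∎

Write $\|f\|_w^2=\int|f|^2w\,d\gamma$. The next lemma is proved in Appendix A.

**Lemma 2.** *For $p>2$ there is $a_0$ with the following property. Let $\Lambda$ be large, $\kappa=\sqrt\Lambda\log^2\Lambda$ and $k\ge\Lambda(\log\Lambda)^{a_0}$. Suppose that $\log w$ and $\log f$ are bounded and $\kappa$-Lipschitz, and that $f\le2$. Then a real polynomial $\tilde f$ of degree at most $k$ satisfies*
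$$\|\tilde f\|_p\le Ce^\Lambda,\qquad\|f-\tilde f\|_w\le C(\log\Lambda)^{-1/2}\|f\|_w+e^{-k}\sup\sqrt w.$$

### B. Proof of Theorem 4

Fix $q_1\in(1,q)$ and put $p=2q_1/(q_1-1)$. Let $u=\ell\,\mathbb 1_{|\ell|\le e^M}$, where $M=C\Lambda\ge\Lambda$ is chosen so that $\|\ell-u\|_{q_1}\le e^{-5\Lambda}$. The function $P_t(f^2)$ is an average of squares of polynomials of degree at most $\deg f$. Hence
$$\int f^2P_tu\,d\gamma\ge-e^{-5\Lambda}\|f\|_p^2\qquad(t\ge0,\ \deg f\le k).\tag{2}$$

Suppose that the conclusion fails. Put $L=\lceil4M\rceil$ and $s=T/(2L)$. For $0\le j\le L$ define
$$u_j=P_{js}u,\qquad h_j=P_{T-js}\big(\mathbb 1_{P_Tu<0}+\tfrac14e^{-\Lambda}\big),\qquad\mu_j=\int h_j|u_j|\,d\gamma.$$
The integral $\int h_ju_j\,d\gamma$ does not depend on $j$ and is at most $-\frac12e^{-\Lambda}$. In particular $\mu_j\ge\frac12e^{-\Lambda}$.

*A slowly varying majorant.* Put $v_j=e^M$ for $j\le0$, and
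$$v_j=\tfrac14P_sv_{j-1}+|u_j|\qquad(1\le j\le L).$$
Then $|u_j|\le P_sv_{j-1}\le2e^M$, and $v_j/P_sv_{j-1}$ lies in $[\frac14,4]$.

Let $\kappa_d=\max_{j\le L}\mathrm{Lip}\log P_{ds}v_j$. By iteration, $v_j=\varphi\,P_{2ds}v_{j-2d}$ with $|\log\varphi|\le2d\log4$. Lemma 1 gives $\kappa_d\le\kappa_{2d}+3/\sqrt s$. If $2d\ge L$ then $v_{j-2d}$ is constant, so $\kappa_d\le3/\sqrt s$. Summing over dyadic $d$,
$$\kappa_1\le C\sqrt\Lambda\log\Lambda.\tag{3}$$

*A time of slow cancellation.* The numbers $\omega_j=\int h_jv_j\,d\gamma$ obey $\omega_j=\frac14\omega_{j-1}+\mu_j$. If $\mu_{j+1}<\omega_j/4$ for all $1\le j<L$, then $\mu_L\le\omega_L\le C2^{-L}e^M<\frac12e^{-\Lambda}$, which is impossible. So we may fix $j$ with $\mu_{j+1}\ge\omega_j/4$. The weight $w=P_sv_{j-1}$ satisfies
$$|u_j|\le w,\qquad\int h_jw\,d\gamma=\omega_{j-1}\le16\mu_{j+1}.$$

*The test function.* Define $f>0$ by
$$f^2=P_s\big[h_{j+1}(1+\mathbb 1_{u_{j+1}<0})\big].$$
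Then $h_j\le f^2\le2h_j\le4$, so $\|f\|_w^2\le32\mu_{j+1}$. Since $\int h_{j+1}u_{j+1}d\gamma\le0$,
$$\int f^2u_j\,d\gamma\le-\int h_{j+1}(u_{j+1})_-\,d\gamma\le-\tfrac12\mu_{j+1}.$$

We have $T-(j+1)s\ge T/2$, so two applications of Lemma 1 give $\mathrm{Lip}\log f\le C\sqrt\Lambda$. Together with (3), this allows us to apply Lemma 2. For large $\Lambda$,
$$\int\tilde f^2u_j\,d\gamma\le-\tfrac12\mu_{j+1}+\|\tilde f-f\|_w\|\tilde f+f\|_w\le-\tfrac14\mu_{j+1}\le-\tfrac18e^{-\Lambda}.$$
By (2) the left side is at least $-Ce^{-3\Lambda}$, a contradiction. ∎

## IV. Low-degree moments of the Wishart signal

Define $T$ by $e^{-3T}=\sqrt{1-\sigma^2}$, so that $\mathbb Eh(X)=\mathbb EP_{3T}h(\Xi)$. Call $h$ *invariant* if $h(WO)=h(W)$ for every orthogonal $r\times r$ matrix $O$.

**Proposition 1.** *There is $p=p(T)>2$ with the following property. Fix $a_1\ge1$ and put*
$$\delta=(\log r)^{-a_1},\qquad k=\lfloor\delta^8r^2\rfloor,\qquad\Lambda=\delta k\log^9r.$$
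*For large $n$, every invariant polynomial $h$ of degree at most $k$ satisfies $|\mathbb EP_{2T}h(\Xi)|\le e^\Lambda\|h\|_p$.*

We will use the generating function
$$\phi(z)=\mathbb Ee^{z\xi-z^2/2}=\sum_j\phi_j\frac{z^j}{\sqrt{j!}},\qquad\phi_j=\mathbb EH_j(\xi).$$
Assumption (H3) gives
$$|\phi(z)|\le e^{|z|^2/2},\qquad\phi(z)=1+O(z^6).\tag{4}$$
For the second claim, $\log\phi\le0$ on the real axis, so its first nonzero Taylor coefficient has even order. The orders 2 and 4 are excluded by the moment assumptions.

Put $\phi_\beta=\prod\phi_{\beta_{i\mu}}$. Cauchy's estimate gives $|\phi_j|\le C^j$, and hence the crude bound
$$\sum_{|\beta|\le k}\phi_\beta^2\le r^{Ck}.\tag{5}$$

### A. Isolating the rows and columns of high degree

Set
$$b=r/\log^4r,\qquad m=\lceil k\log^6r/r\rceil,\qquad b'=\delta^3r,\qquad m'=k/b'.$$
Then $m,m'=o(r)$ and $m^2+m'^2+r\log r=o(\Lambda)$. The following lemma is proved in Appendix A.

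**Lemma 3.** *For $p>2$, $T>0$ and large $b$, one can write $P_T=Q+R$ in any dimension. Here $Q$ is a function of $\mathcal L$ that vanishes on degrees above $b$, and $\|R\|_{p\to p}\le e^{-cb}$.*

Apply this in each row. We get $P_Th=\sum_{I\subset[n]}h_I$, with $h_I=\prod_{i\in I}R_i\prod_{i\notin I}Q_i\,h$. Each $h_I$ is invariant, has degree at most $k$, and has degree at most $b$ in every row outside $I$. Also
$$\|h_I\|_p\le2^ne^{-cb|I|}\|h\|_p.$$
Since $bm\ge k\log^2r$, (5) shows that the sets with $|I|>m$ contribute $o(\|h\|_p)$ to $\mathbb EP_{2T}h(\Xi)$.

Now fix $I$ with $|I|\le m$. Let $\Pi_\mu$ be the projection on Hermite degree at most $b'$ in the variables $(W_{i\mu})_{i\notin I}$. A multi-index of total degree at most $k$ exceeds $b'$ in at most $m'$ columns. So on polynomials of degree at most $k$,
$$1=\sum_{|J'|\le m'}\ \prod_{\mu\in J'}(1-\Pi_\mu)\prod_{\mu\notin J'}\Pi_\mu.$$
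Expanding gives at most $3^r$ terms $\pm\prod_{\mu\notin J}\Pi_\mu$, with $|J|\le m'$.

For given $I$ and $J$, call the block $I^c\times J^c$ the *core* and the other entries the *frame*. They are handled by the next two lemmas.

**Lemma 4.** *There is $p=p(T)>2$ such that the following holds. Let $W$ have independent entries, standard Gaussian in the core and distributed as $e^{-T}\xi+\sqrt{1-e^{-2T}}\,N(0,1)$ in the frame. Then $\mathbb Eh(W)^2\le e^{C(m^2+m'^2)}\|h\|_p^2$ for every invariant $h$.*

**Lemma 5.** *Let $n'\le n$ and $r/2\le r'\le r$, and let $V\subset\mathbb R^{r'}$ be any subspace of dimension at most $m$. Let $g$ be a polynomial on $\mathbb R^{n'\times r'}$ of degree at most $k$, and of degree at most $b$ in each row. Suppose that $g$ is invariant under the orthogonal matrices fixing $V$ pointwise. If $\Pi$ projects on Hermite degree at most $b'$ in every column, then*
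$$|\mathbb E\,\Pi P_Tg(\Xi)|\le e^{o(\Lambda)}\|g\|_2,$$
*uniformly in $g$ and $V$.*

These lemmas imply Proposition 1. In each term of the expansion, condition on the frame, with its noise $P_T$ included. As a function of the core, $h_I$ satisfies the hypotheses of Lemma 5, with $V$ the row span of the block $I\times J^c$. The term is therefore at most $e^{o(\Lambda)}(\mathbb Eh_I(W)^2)^{1/2}$. By Lemma 4 this is at most $e^{o(\Lambda)}\|h\|_p$, and there are at most $2^n3^r$ terms.

### B. The frame: proof of Lemma 4

*Rows.* Fix the columns in $J$ and put $r'=r-|J|$. Let $F$ be the average of $h^2$ over the core. It is a function of the block $I\times J^c$, invariant under right rotations. So $P_TF$ and $P_T(F^s)$ depend only on the triangular Gram–Schmidt factor of this block, which we pad with zeros.

Let $L$ and $L'$ be these factors for independent blocks of $\Xi$ and $G$. A row of $L-\sqrt{r'}\,\mathbb 1$ has squared norm at most
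$$3|Px|^2+2(|x|-\sqrt{r'})^2.$$
Here $x$ is the corresponding row of the block, and $P$ is a projection of rank less than $m$ determined by the earlier rows. The standard sub-Gaussian bounds on these two terms [18], applied row after row, give $\mathbb Ee^{c|L-L'|^2}\le e^{Cm^2}$ with absolute constants.

Hölder's inequality applied to a Gaussian shift gives Wang's Harnack inequality [17],
$$P_TF(L)\le\big(P_T(F^s)(L')\big)^{1/s}\exp\frac{|L-L'|^2}{4T(s-1)}.$$
For $s=s(T)$ large enough, a second use of Hölder's inequality yields $\mathbb EP_TF(L)\le e^{Cm^2}\|F\|_s$. Consequently
$$\mathbb Eh(W)^2\le e^{Cm^2}\big(\mathbb E|h(W')|^{2s}\big)^{1/s},$$
where $W'$ agrees with $W$ in the columns $J$ and is standard Gaussian elsewhere.

*Columns.* Let $\bar\ell$ be the density of $W'O$ with respect to $\gamma$, for Haar distributed $O$. By invariance, $\mathbb E|h(W')|^{2s}\le\|\bar\ell\|_2\|h\|_{4s}^{2s}$. Mehler's formula gives $\|\bar\ell\|_2^2=\mathbb E_OK^n$, where
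$$K=\mathbb E\prod_j(1-s_j^2)^{-1/2}\exp\frac{2s_jx_jx_j'-s_j^2(x_j^2+x_j'^2)}{2(1-s_j^2)}.$$
Here the $s_j$ are the singular values of $e^{-2T}O_{JJ}$. The vectors $x$ and $x'$ are independent vectors of i.i.d. copies of $\xi$, written in the two singular bases.

The exponent is at most $s_jx_jx_j'/(1+s_j)$. By (H3), replacing $x$ and then $x'$ by Gaussian vectors increases the expectation of the exponential of this bilinear form. Thus
$$K\le\det(1-O_{JJ}^TO_{JJ})^{-1}.$$

With $i=|J|$, the determinant is a product of independent Beta variables with parameters $\big(\frac{r-i-j+1}2,\frac i2\big)$, $1\le j\le i$ (Wilks' distribution [19]). The moment of order $-n$ of a Beta$(u,v)$ variable is at most $e^{nv/(u-n)}$ when $u>n$. Since $\alpha<1/2$, we get $\|\bar\ell\|_2^2\le e^{Cm'^2}$. The lemma follows with $p=4s$. ∎

### C. The core: proof of Lemma 5

Let $O$ be Haar distributed among the orthogonal matrices fixing $V$ pointwise. We first split $O$ into a part with small submatrices and a contraction of small Frobenius norm. The argument is a convex variant of the weak regularity lemma of Frieze and Kannan [14].

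**Lemma 6.** *Let $1\le d\le r'$. With probability at least $1-e^{-rm}$ one can write $O=M+E$, where $\|E\|_{\rm op}\le1$, $|E|^2\le Cm$, and every $d\times d$ submatrix of $M$ has operator norm at most $C\sqrt{d\log r/r}$.*

*Proof.* Define
$$\Upsilon(\Theta)=\max_{\|E\|_{\rm op}\le1}\big(\langle\Theta,E\rangle-|E|^2\big).$$
If $E$ is the maximizer, strong concavity gives $\Upsilon(\Theta+H)\le\Upsilon(\Theta)+\langle H,E\rangle+|H|^2/4$.

Fix $\Theta$, with singular vectors $u_i,v_i$. Testing the maximum on $\sum_i\langle u_i,Ov_i\rangle u_iv_i^T$ gives
$$\langle\Theta,O\rangle-\Upsilon(\Theta)\le\sum_i\langle u_i,Ov_i\rangle^2\le r'.$$
Write $O=P_V+O'$. The middle sum is at most $2m+2\sum_i\langle u_i,O'v_i\rangle^2$.

The matrix $O'$ is the polar factor of a Gaussian matrix on $V^\perp$, so Jensen's inequality gives $\mathbb Ee^{\langle H,O'\rangle}\le e^{C|H|^2/r}$. Linearizing the $r'$ squares with Gaussian variables, we obtain
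$$\mathbb E\exp\big(cr[\langle\Theta,O\rangle-\Upsilon(\Theta)]\big)\le e^{Crm}.\tag{6}$$

For each support of size $d$, take a $1/4$-net of the unit vectors with that support. This gives at most $(9r)^d$ vectors. An *atom* is a matrix $uv^T$ formed from two of them. Put $t=C\sqrt{d\log r/r}$.

Among all finite lists of atoms $A_1,\dots,A_l$, with $\Theta=t\sum A_i$, choose one that maximizes
$$\langle\Theta,O\rangle-\Upsilon(\Theta)-lt^2/2.$$
Let $E$ be the maximizer in $\Upsilon(\Theta)$.

Adding an atom $A$ cannot improve the list, so $\langle A,O-E\rangle\le3t/4$. The $d\times d$ submatrices of $M=O-E$ therefore have norm at most $3t/2$. Removing an atom cannot improve the list either, so $\langle A_i,O-E\rangle\ge t/4$. Hence
$$|E|^2=\langle\Theta,E\rangle-\Upsilon(\Theta)\le\langle\Theta,O\rangle-\Upsilon(\Theta)-lt^2/4.$$
Summing (6) over all lists gives
$$\mathbb Ee^{cr|E|^2}\le e^{Crm}\sum_l(9r)^{2dl}e^{-crlt^2/4}\le2e^{Crm}.$$
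Markov's inequality concludes. ∎

Put $\Phi(z)=\prod_{\mu\le r'}\phi(z_\mu)$. For a complex matrix $A$, define
$$K_d(A)=\frac1{d!}(\partial_z^TA\,\partial_{z'})^d\,\Phi(z)\Phi(z')\Big|_{z=z'=0}.$$
The generating function of the Hermite polynomials shows that
$$K_d(O)=\sum_{|\beta|=|\beta'|=d}\phi_\beta\phi_{\beta'}\,\langle H_\beta,H_{\beta'}(\cdot\,O)\rangle.$$

**Lemma 7.** *Let $\|U\|_{\rm op},\|U'\|_{\rm op}\le1$. Suppose that all $d\times d$ submatrices of $M$ have norm at most $t$, with $t$ small enough in terms of $T$. Then*
$$|K_d(M+UU'^T)|\le C(d+1)\exp\Big(Td+Crt^3+C\sum_\mu\big[(UU^*)_{\mu\mu}^3+(U'U'^*)_{\mu\mu}^3\big]\Big).$$

*Proof.* Let $\Psi_j(w,w')=\frac1{j!}(\partial_w^TM\partial_{w'})^j\Phi(w)\Phi(w')$. Let $\Psi_j^{(i)}$ be its part of degree $i$ in both $w$ and $w'$. For a standard complex Gaussian vector $z$, Wick's formula gives
$$K_d(M+UU'^T)=\sum_{i+j=d}\mathbb E\,\Psi_j^{(i)}(Uz,U'\bar z).\tag{7}$$

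Expand $\Phi(w+\zeta)=\sum_\Sigma F_\Sigma(\zeta)$ over subsets $\Sigma\subset[r']$, with
$$F_\Sigma(\zeta)=\prod_{\mu\notin\Sigma}\phi(w_\mu)\prod_{\mu\in\Sigma}\big(\phi(w_\mu+\zeta_\mu)-\phi(w_\mu)\big),$$
and define $F'_{\Sigma'}$ in the same way from $w'$. Only sets of size at most $j\le d$ contribute to $\Psi_j$. A pair $(\Sigma,\Sigma')$ involves only the submatrix $M_{\Sigma\Sigma'}$, so it contributes at most
$$\frac{t^j}{j!}\,|\nabla^jF_\Sigma(0)|\,|\nabla^jF'_{\Sigma'}(0)|\le\big(\mathbb E|F_\Sigma(\sqrt t\zeta)|^2\big)^{1/2}\big(\mathbb E|F'_{\Sigma'}(\sqrt t\zeta)|^2\big)^{1/2},$$
with $\zeta$ standard complex Gaussian. Summing over all subsets,
$$|\Psi_j(w,w')|\le\prod_\mu B(w_\mu)B(w'_\mu),\qquad B(w)=|\phi(w)|+\big(\mathbb E|\phi(w+\sqrt t\zeta)-\phi(w)|^2\big)^{1/2}.$$

By (4), $B(w)\le1+C(|w|^6+t^3)$ for $|w|\le1$. Cauchy's estimate gives $|\phi'(w)|\le C(1+|w|)e^{|w|^2/2}$. Hence $B(w)\le e^{(1/2+C\sqrt t)|w|^2}$ outside any fixed neighbourhood of $0$.

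Put $\rho=e^{-T}$ and $\omega(s)=\int_0^s\min(1,u^2/s_0^2)\,du$. This function is 1-Lipschitz, and
$$\max\big(s-s_0,\ \tfrac13\min(s,s^3/s_0^2)\big)\le\omega(s)\le s^3/s_0^2.$$
For $s_0$ and $t$ small, the two bounds on $B$ therefore combine into
$$B(\sqrt\rho\,w)^2\le\exp\big(Ct^3+\sqrt\rho\,\omega(|w|)^2\big).$$

Now extract $\Psi_j^{(i)}$ in (7) by Cauchy's formula on two circles of radius $\sqrt\rho$. This costs $\rho^{-i}\le e^{Td}$. By the Cauchy–Schwarz inequality, it remains to bound $\mathbb Ee^{\sqrt\rho\,N(z)^2}$ and its analogue for $U'$, where
$$N(z)^2=\sum_\mu\omega(|(Uz)_\mu|)^2.$$
The function $N$ is 1-Lipschitz, so $\mathbb P(N>\mathbb EN+u)\le e^{-u^2}$. Since $\sqrt\rho<1$, the expectation is at most $Ce^{C\mathbb EN^2}$. Finally $\mathbb EN^2\le C\sum_\mu(UU^*)_{\mu\mu}^3$. ∎

We can now prove Lemma 5. Group the multi-indices by their row degrees $d_i\le b$ and column degrees $c_\mu\le b'$, with total $j\le k$. There are $e^{O(r\log r)}$ groups. For one group, let $\psi=\sum\phi_\beta H_\beta$. Its contribution to $\mathbb E\,\Pi P_Tg(\Xi)$ is $e^{-Tj}\langle g,\psi\rangle$. By the invariance of $g$,
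$$\langle g,\psi\rangle^2\le\|g\|_2^2\ \mathbb E_O\langle\psi,\psi(\cdot\,O)\rangle.$$
It suffices to bound the last expectation by $e^{2Tj+o(\Lambda)}$.

Apply Lemma 6 for every power of two $d\le2b$, which gives $O=M_d+E_d$. By (5), the event that one of these decompositions fails contributes $o(1)$. Factor $E_d=U_dU_d'^T$, with
$$U_dU_d^T=(E_dE_d^T)^{1/2},\qquad U_d'U_d'^T=(E_d^TE_d)^{1/2}.$$
For each of these matrices, the squares of the diagonal entries sum to at most $Cm$. Let $J_0$ be the set of indices at which one of these diagonal entries exceeds $\delta$. Then $|J_0|\le Cm\delta^{-2}\log r$.

The number $\langle\psi,\psi(\cdot\,O)\rangle$ is the coefficient of $\prod_\mu(y_\mu y_\mu')^{c_\mu}$ in
$$\prod_iK_{d_i}\big(\mathrm{diag}(y)\,O\,\mathrm{diag}(y')\big).$$
Use Cauchy's formula with $|y_\mu|=|y_\mu'|=\delta$ on $J_0$, and radius $1$ elsewhere. Because the columns have low degree, this costs only $\delta^{-2b'|J_0|}$.

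For a row with $d_i\ge1$, use the smallest power of two $d\ge d_i$. The diagonal factors do not increase the norms of the submatrices of $M_d$. With $U=\mathrm{diag}(y)U_d$ we have $\sum_\mu(UU^*)_{\mu\mu}^3\le C\delta m$, and likewise for $U'$. Moreover
$$rt^3\le Cd_i(\log r)^{3/2}\sqrt{b/r}=o(d_i).\tag{8}$$
Lemma 7 thus gives
$$|\langle\psi,\psi(\cdot\,O)\rangle|\le\exp\big(2Tj+Cn\log r+Cn\delta m+Cb'm\delta^{-2}\log^2r\big).$$
The last three terms are $O(\delta k\log^8r)=o(\Lambda)$. This proves Lemma 5, and with it Proposition 1. ∎

## V. Matrix denoising

### A. The metastable prior: proof of Theorem 3

Take $p$ from Proposition 1, $q=p/(p-1)$ and $a_1=a_0(q)+10$. Then $\Lambda=o(n^2)$.

Let $\bar h$ be the average of $h$ over right rotations. On polynomials of degree at most $k$, the functional $h\mapsto\mathbb EP_{2T}\bar h(\Xi)$ has norm at most $e^\Lambda$ in $L^p$. By the Hahn–Banach theorem it is represented by a real function $\ell$ with $\|\ell\|_q\le e^\Lambda$. This function has integral one and is nonnegative on squares of polynomials of degree at most $k/2$.

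Write $P_T\ell=\ell_+-\ell_-$. Theorem 4, applied to $e^{-\Lambda}\ell$ with parameters $4\Lambda$ and $\lfloor k/2\rfloor$, gives $\|\ell_-\|_1\le e^{-3\Lambda}$. Interpolating with $\|\ell_-\|_q\le e^\Lambda$, the norm of $\ell_-$ in the dual of $L^{2p}$ is at most $e^{-\Lambda}$. Let $X'$ have density $\ell_+/\int\ell_+\,d\gamma$. This density has $L^q$ norm at most $e^\Lambda$.

Take $a=9a_1$ and $D\le n^2/(\log n)^a$. Then $4D\le k$ and $D\log n=o(\Lambda)$. If $\deg f\le D$, the polynomial $g=f\circ S$ is invariant and has degree at most $2D$. Hence
$$\mathbb Eg(X)^2=\int(\ell_+-\ell_-)g^2\,d\gamma,\qquad\int\ell_-g^2\,d\gamma\le e^{-\Lambda}\|g\|_{4p}^2\le e^{-\Lambda}C^D\|g\|_2^2.$$

We claim that $\|g\|_2^2\le n^{CD}\,\mathbb Eg(X)^2$. On polynomials of degree at most $2D$, the $L^2(\gamma)$ norm and the sum of the absolute values of the coefficients agree within a factor $n^{CD}$. If all entries of $\Xi$ are at most $n$ in modulus, the substitution $G\mapsto\sqrt{1-\sigma^2}\,\Xi+\sigma G$ and its inverse change the latter norm by at most $n^{CD}$. This event has probability tending to one, which proves the claim.

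Thus $\int\ell_-g^2\,d\gamma=o(1)\,\mathbb Eg(X)^2$. Since $\int\ell_+\,d\gamma=1+o(1)$, the theorem follows. ∎

### B. The lower bound: proof of Theorem 1

For a random symmetric matrix $A$, let $\mathrm{mmse}_A(u)$ be its Bayes error under GOE noise $Z_u$ of intensity $u$. Apply Theorem 3 to each entry of $S-\hat S(S+Z)$ with $Z$ fixed, and then average over $Z$. This gives
$$\mathrm{MMSE}^{(n,D)}\ge(1-o(1))\,\mathrm{mmse}_{S(X')}(\Delta).$$
We compare the right side with the Bayes error for Gaussian factors.

By the I-MMSE relation [20],
$$\mathcal I_A(\Delta):=\frac4{n^2}I(A;A+Z_\Delta)=\int_\Delta^\infty\mathrm{mmse}_A(u)\,\frac{du}{u^2}.$$
Observing $A$ and $E$ through two independent channels is at least as informative as observing the sum of the two outputs. So for any coupling,
$$\mathcal I_{A+E}(u+\eta)\le\mathcal I_A(u)+\mathcal I_E(\eta).\tag{9}$$

The $L^q$ bound shows that $X'$ has relative entropy $o(n^2)$ with respect to $\gamma$, and that $\mathbb E|X'|^4=O(n^4)$. Talagrand's inequality $W_2^2\le2\,\mathrm{KL}$ [17] provides a coupling with $\mathbb E|X'-G|^2=o(n^2)$. The nuclear norm of $E=S(X')-S(G)$ is at most $|X'-G|(|X'|+|G|)/\sqrt{nr}$, so it is $o(n)$ in $L^{4/3}$.

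If $\hat E$ is the posterior mean of $E$, then $\mathrm{mmse}_E(u)=\mathbb E\,\mathrm{tr}(Z_u\hat E)$. By Hölder's inequality this is $o(1)\sqrt u$. Hence $\mathcal I_E(\eta)\to0$ for each $\eta>0$.

Let $\Delta_1<\Delta$ and let $\eta$ be small. We use (9) in both directions, together with the monotonicity of the Bayes error in $u$:
$$\mathrm{mmse}_{S(X')}(\Delta)\int_{\Delta_1-\eta}^{\Delta}\frac{du}{u^2}\ \ge\ \mathrm{mmse}_{S(G)}(\Delta_1)\int_{\Delta_1}^{\Delta-\eta}\frac{du}{u^2}-o(1).$$
By Appendix B, $\liminf\mathrm{mmse}_{S(G)}(\Delta_1)\ge\mathrm{MSE}_{\rm BABP}(\Delta_1)$. Letting $n\to\infty$, then $\eta\to0$, then $\Delta_1\to\Delta$ proves the lower bound.

For a fixed polynomial $\mathcal D$, the error of $\mathcal D(Y)$ has a limit that depends only on $\alpha$ and $\Delta$. This follows from the Marchenko–Pastur law and asymptotic freeness. The infimum of these limits is $\mathrm{MSE}_{\rm BABP}$ [1], which gives the last assertion. ∎

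### C. Quadratic degree suffices: proof of Theorem 2

We smooth a Bayes estimator with a small artificial noise whose density is, in the relevant region, a polynomial. Take $\Delta\le1$.

*Outlying eigenvalues.* There are $R\ge2$ and $\theta>0$, depending only on $\alpha$, such that $U=\sum_i(|\lambda_i(Y)|-R+1)_+$ obeys
$$\mathbb P(nU>u)\le Ce^{-n-4\theta u}\qquad(u\ge0).\tag{10}$$

To see this, let $s_i$ be the singular values of $X$. Then $(\sum_{i\le l}s_i^2)^{1/2}$ is the supremum of $\langle X,H\rangle$ over matrices of rank at most $l$ with $|H|=1$. A net of size $C^{lr}$ [23] gives
$$\mathbb P\Big(\sum_{i\le l}s_i^2>Clr+u\Big)\le e^{-lr-cu}.$$
Summing over $l$ bounds the tail of $\sum_i(s_i^2-Cr)_+$. The same argument applies to $\sqrt nZ$. The two bounds combine, because $U$ is the nuclear distance from $Y$ to an operator norm ball.

*The artificial noise.* Fix $\rho\in(0,1)$. Take a continuous bump with values in $[0,1]$, equal to $1$ on $[-\rho/2,\rho/2]$ and to $0$ outside $[-\rho,\rho]$. Polynomials are dense for the uniform norm with weight $e^{-\theta|x|/4}$ (Bernstein's theorem [22]). Let $\mathsf p$ be the square of a close approximation to the bump, and put
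$$\mathsf k(x)=\mathsf p(x)\,e^{-\theta(|x|-2R)_+}.$$
Then $\mathsf k\ge\frac12$ on $[-\rho/2,\rho/2]$. Outside $[-\rho,\rho]$ we have $\mathsf k(x)\le\eta e^{-\theta|x|/2}$, with $\eta$ as small as we like.

Let $W$ be an independent symmetric matrix with density $c_n\det\mathsf k(W)^n$. Given its other eigenvalues, an eigenvalue of $W$ has density proportional to $|\mathsf q(x)|\mathsf k(x)^n$, where $\mathsf q$ is a polynomial of degree $n-1$. Any such polynomial satisfies
$$|\mathsf q(x)|\le\big(C(1+|x|/\rho)\big)^n\,\rho^{-1}\int_{-\rho/2}^{\rho/2}|\mathsf q|.$$
For small $\eta$, the conditional density outside $[-\rho,\rho]$ is therefore at most $\rho^{-1}2^{-n}e^{-\theta n|x|/4}$. So $\mathbb P(\|W\|_{\rm op}>\rho)\to0$ and $\mathbb E\,\mathrm{tr}W^2\le\rho^2+o(1)$.

*The noise window.* This step is an entropy count of the kind used in [6]. Choose $\Delta_+\le1$ such that $\mathrm{MSE}_{\rm BABP}\ge\Delta/2$ for $\Delta\le\Delta_+$. Let $\mathsf H$ be the entropy of $\xi$. Define $\Delta_-$ by
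$$\varepsilon^2\log(\Delta_+/\Delta_-)=4\mathsf H/\alpha+3.$$
Since $\mathbb E\,\mathrm{tr}(S-S(\Xi))^2\le C\sigma^2$, we can choose $\sigma_0$ and $\rho$ so that both $\mathbb E\,\mathrm{tr}W^2$ and $\mathbb E\,\mathrm{tr}(S+W-S(\Xi))^2$ are at most $\varepsilon\Delta_-$. By (9), for large $n$,
$$\mathcal I_{S+W}(\Delta_-)\le\mathcal I_{S(\Xi)}(\Delta_-/2)+2\varepsilon\le4\mathsf H/\alpha+3.$$
Markov's inequality gives $\mathrm{mmse}_{S+W}(\Delta)\le\varepsilon\Delta$ on at least a fraction $1-\varepsilon$ of the window.

*The polynomial.* For such a $\Delta$, some function $F(Y+W)$ estimates $S$ with error at most $4\varepsilon\Delta$. Project its values on the ball $\{\mathrm{tr}F^2\le4\}$, and set $F(y)=0$ when $\|y\|_{\rm op}>R$. Since $\mathrm{tr}S^2\to1$ in $L^2$, these changes cost $o(1)$. Define
$$\hat S(Y)=c_n\int F(y)\,\det\mathsf p(y-Y)^n\,dy.$$
This is a polynomial of degree at most $n^2\deg\mathsf p$.

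When $U=0$, it equals $\mathbb E_WF(Y+W)$. In general, Weyl's inequalities give
$$\det\mathsf p(y-Y)^n\le e^{\theta nU}\det\mathsf k(y-Y)^n$$
on the support of $F$, so that $\mathrm{tr}\hat S^2\le4e^{2\theta nU}$. By (10), the event $U>0$ contributes $o(1)$ to the error. By Jensen's inequality the error of $\hat S$ is at most $4\varepsilon\Delta+o(1)\le10\varepsilon\,\mathrm{MSE}_{\rm BABP}$. Replacing $\varepsilon$ by $\varepsilon/10$ ends the proof. ∎

## VI. Conclusions

For the priors and noise levels covered by Theorems 1 and 2, the hard phase suggested in [1] exists in the low-degree sense, and it extends to degree $n^{2-o(1)}$. This is a statement about polynomial estimators, not an unconditional bound on running time.

Each assumption has a definite role.

- The Gaussian component supplies the heat flow of Theorem 4, and the smoothing used in Section IV.
- The condition $\alpha<1/2$ enters the lower bound through the columns of the frame. We expect some such condition to be necessary. For $r<n$ and low noise, a single column should be recognizable from the range of $S$, which would bring the scale down to $n$. We have not proved this.
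- The fourth moment condition enters in (8). Without it, $rt^3$ becomes $rt^2\asymp d\log r$. Our proof therefore does not cover the Rademacher prior, even after smoothing.

We also do not know whether the logarithms can be removed.

Theorem 4 is not specific to matrices. It turns a bound on a low-degree likelihood ratio, even an exponentially large one, into a probability measure with nearly the same low-degree moments after noise is added. Estimation lower bounds then become information-theoretic questions about that measure, and the same route may apply to other planted problems.

## Appendix A: Spectral multipliers

Fix $p>2$, and put $\vartheta=\frac\pi2(1-\frac1p)$ and $\beta=1+\frac1{2p}$, so that $\beta\vartheta<\pi/2$. Stein's interpolation theorem [21] gives $\|e^{-u\mathcal L}\|_{p\to p}\le1$ for $|\arg u|\le\pi/p$. Taking Laplace transforms, $\|(\lambda-\mathcal L)^{-1}\|_{p\to p}\le C/|\lambda|$ for $|\arg\lambda|\ge\vartheta$. For holomorphic $\chi$ decaying in the sector $|\arg\lambda|\le\vartheta$, Cauchy's formula then gives
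$$\|\chi(\mathcal L)\|_{p\to p}\le C\oint|\chi(\lambda)|\,\frac{|d\lambda|}{|\lambda|}.\tag{11}$$
The contour consists of the rays $\arg\lambda=\pm\vartheta$. They are joined by an arc to the left of the origin, or at the origin if $\chi$ vanishes there like a power. We also use that the projection on Hermite degree $j$ has norm at most $p^{j/2}$ on $L^p$.

### 1. Proof of Lemma 3

For an integer $l$ and a large constant $K$, put $y=l(\lambda/Kl)^\beta$ and
$$R_0(\lambda)=e^{-T\lambda}\int_0^y\frac{e^{-s}s^{l-1}}{(l-1)!}\,ds.$$
In the sector we have $\mathrm{Re}\,y\ge0$, so the integral has modulus at most $|y|^l/l!$. With $v=|\lambda|/Kl$,
$$|R_0(\lambda)|\le\big(e\,v^\beta e^{-TKv\cos\vartheta}\big)^l.$$
For $K$ large, (11) gives $\|R_0(\mathcal L)\|_{p\to p}\le Ce^{-l}$.

On the positive axis,
$$0\le e^{-T\lambda}-R_0(\lambda)\le e^{-y}\sum_{i<l}\frac{y^i}{i!}\le2^le^{-y/2}.$$
Since $\beta>1$, this is at most $(ep)^{-\lambda}$ for $\lambda\ge K'l$, with $K'$ a large constant. Take $l=\lfloor b/K'\rfloor$, and let $Q$ be $P_T-R_0(\mathcal L)$ restricted to degrees at most $b$. The discarded degrees have total norm at most $Ce^{-b}$. ∎

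### 2. Proof of Lemma 2

*Weighted resolvent bounds.* The first is an estimate of Combes–Thomas type [24]. Let $|\mathrm{Im}\,z|=2\kappa$ and $(\mathcal L-z^2)u=f$. Put $s=\|\nabla u\|_w/\|u\|_w$. Testing the equation against $w\bar u$ gives
$$|s^2-z^2|\le\kappa s+\|f\|_w/\|u\|_w.$$
On the other hand $|s-z|\,|s+z|\ge2\kappa\sqrt{s^2+|z|^2}$. Therefore
$$\|(\mathcal L-z^2)^{-1}f\|_w\le\frac{\|f\|_w}{\kappa|z|}.\tag{12}$$

Put $\nu=\lceil2\log\Lambda\rceil$, $\Omega_1=\kappa\sqrt\nu$ and $\Omega=\kappa\nu^2$. Let $f_1=(1+\mathcal L/\Omega_1^2)^{-1}f$, so that $|f_1|\le2$. The difference $v=f-f_1$ solves $(\mathcal L+\Omega_1^2)v=\mathcal Lf$ weakly. Testing against $wv$ gives
$$\|\nabla v\|_w^2+\Omega_1^2\|v\|_w^2\le\kappa\|v\|_w\|\nabla v\|_w+\|\nabla f\|_w\big(\|\nabla v\|_w+\kappa\|v\|_w\big).$$
Hence $\|v\|_w\le3\|\nabla f\|_w/\Omega_1\le3\nu^{-1/2}\|f\|_w$.

*The filter.* Define
$$\chi(\lambda)=\exp\Big(-\frac{\Lambda}{\nu^3}\,\psi(\lambda/\Omega^2)\Big),\qquad\psi(u)=(1+u)^\beta\Big(\frac u{1+u}\Big)^\nu.$$

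Consider first the strip $|\mathrm{Im}\,z|\le2\kappa$, and put $u=z^2/\Omega^2$.

- If $|z|\le\Omega/2$, then $|\psi(u)|\le2\cdot3^{-\nu}$, so $|1-\chi(z^2)|\le1/\Lambda$.
- If $|z|\ge\Omega/2$, then $|\arg u|\le C/\nu^2$. So $|\arg\psi(u)|\le C/\nu$ and $|\chi(z^2)|\le1$.

The function $F(z)=(1-\chi(z^2))/(1+z^2/\Omega_1^2)$ is even and holomorphic in the strip, and
$$f_1-\chi(\mathcal L)f_1=\frac1{2\pi i}\int_{\mathbb R-2i\kappa}2zF(z)\,(z^2-\mathcal L)^{-1}f\,dz.$$
By (12), its weighted norm is at most
$$\frac C\kappa\Big(\frac{\Omega_1}\Lambda+\frac{\Omega_1^2}\Omega\Big)\|f\|_w\le\frac C\nu\|f\|_w.$$

Consider next the sector $|\arg u|\le\vartheta$. The factor $(u/(1+u))^\nu$ has modulus at most one there, and it is close to one for $|u|\ge C\nu$. Hence $\mathrm{Re}\,\psi(u)\ge c|u|^\beta-C\nu^2$, and
$$|\chi(\lambda)|\le\exp\big(\Lambda-c\Lambda\nu^{-3}|\lambda/\Omega^2|^\beta\big).$$
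Using (11) with an arc of radius $\Omega^2/4$, we get $\|\chi(\mathcal L)f_1\|_p\le Ce^\Lambda$.

Finally, $\beta>1$ and $\Omega^2\le C\Lambda\log^8\Lambda$. So for $a_0$ large enough in terms of $p$, the same bound gives $\chi(j)\le(e^2p)^{-j}$ for all $j>k$. Let $\tilde f$ be the part of $\chi(\mathcal L)f_1$ of degree at most $k$. It differs from $\chi(\mathcal L)f_1$ by at most $e^{-k}$ in $L^p$, which proves the lemma. ∎

## Appendix B: Gaussian factors

For completeness we prove the known bound [3,4]
$$\liminf_n\mathrm{mmse}_{S(G)}(\Delta)\ge\mathrm{MSE}_{\rm BABP}.$$
For Gaussian factors, $\mathbb E[Z|Y]$ is equivariant. It is therefore diagonal in an eigenbasis $(u_i)$ of $Y$ [1, App. B]. Let $\lambda_i$ be the eigenvalues, and put
$$\nu_n=\mathbb E\,\frac1n\sum_{i,j}(u_i^TZu_j)^2\,\delta_{(\lambda_i,\lambda_j)}.$$
The Bayes error is at least $\mathbb E\,\mathrm{tr}Z^2-\nu_n(\mathrm{diag})$, where $\mathrm{diag}$ is the diagonal of $\mathbb R^2$.

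By asymptotic freeness, $\nu_n$ converges in moments to a compactly supported measure $\nu$. Since the diagonal is closed, $\limsup\nu_n(\mathrm{diag})\le\nu(\mathrm{diag})$. Two integrations by parts in the limiting semicircular variable give, with $g_i=g_Y(z_i)$,
$$\int\frac{\nu(du,dv)}{(z_1-u)(z_2-v)}=\Delta g_1g_2+\Delta^2(g_1+g_2)^2\,\frac{g_1-g_2}{z_2-z_1}.$$

Take $z_1=x-i\eta$ and $z_2=x+i\eta$, multiply by $\eta/\pi$, and integrate over $x$. The left side becomes $\int\frac{2i\eta}{u-v+2i\eta}\,d\nu$, which tends to $\nu(\mathrm{diag})$ as $\eta\to0$. The right side tends to $4\Delta^2\int h_Y^2\rho_Y$. Comparison with (1) gives the bound. ∎
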